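\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Rsch}{\mathbf{R}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Triple}{\mathit{Triple}}
\newcommand{\Letter}{\mathit{Letter}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Cons}{\mathrm{Cons}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\NPPP}{\mathrm{NP}^{\mathrm{PP}}}
\newcommand{\coNPPP}{\mathrm{coNP}^{\mathrm{PP}}}
\newcommand{\dbl}{\mathbin{::}}

\title{Typed Literals and Cardinalities in Relational to RDF Data Exchange: A Trichotomy for Fully-Typed Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Boneva, Lozano and Staworko characterized the consistent fully-typed relational to RDF data exchange settings by a test on pairs of rules, and proposed adding typed literals and more of ShEx. We study two such additions: \emph{finite datatypes} on source columns, and \emph{numeric cardinalities}, written in binary, in the target schema. Rules may use constants, and IRI constructors are injective. With either addition alone, consistency is in coNP. With both, it is coNEXP-complete, already for one fixed ternary table with a primary key and one Boolean column. We then classify every fixed source schema given by column datatypes and functional dependencies with nonempty left-hand sides. Consistency is coNP-complete, $\coNPPP$-complete or coNEXP-complete, and it is decidable which case holds.
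\end{abstract}

\section{Introduction}

A \emph{relational to RDF data exchange setting} consists of a relational source schema, rules that build RDF triples from a source database, and a \emph{Shape Expression} (ShEx) schema that the resulting graph has to satisfy. The setting is \emph{consistent} if every valid database can be exported. Boneva, Lozano and Staworko~\cite{bls} proved that a \emph{fully-typed} setting is consistent exactly when it is \emph{key-covered}, a decidable condition that inspects two rules at a time.

Their literals are untyped, and their schemas use only the multiplicities \texttt{1}, \texttt{?}, \texttt{*} and \texttt{+}. As future work they name larger fragments of ShEx and typed literals, and they anticipate no serious obstacle from the latter. We take a modest step in each direction. A column may have a finite datatype, such as the Booleans, and a multiplicity may be an interval, as in the full ShEx language.

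\begin{example}\label{ex:main}
The table $\mathit{Version}(\underline{\mathit{doc}},\underline{\mathit{draft}},\mathit{file})$ lists the files of documents. Its key is underlined and $\mathit{draft}$ is Boolean. It is exported by the rule
\[
\mathit{Version}(d,b,x)\Rightarrow
\Triple(\mathit{iri}(d),\mathsf{file},x)\land\mathsf{TDoc}(\mathit{iri}(d))\land\Lit(x)
\]
to the schema $\mathsf{TDoc}\to\{\mathsf{file}\dbl\Lit^{[1,2]}\}$. This setting is consistent. If we drop either the key or the datatype, a document may have any number of files.

Now fix the source schema and let the rules and the target schema vary. Our results give the following complexities for consistency.
\begin{center}
\begin{tabular}{l@{\quad}l@{\qquad}l}
(a) & $\mathit{Version}$, with no datatype on $\mathit{draft}$ & coNP-complete\\
(b) & $\mathit{Version}$ as above & coNEXP-complete\\
(c) & as (b), with $\mathit{file}$ as a second key & $\coNPPP$-complete\\
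(d) & as (c), with a table $\mathit{Size}(\underline{\mathit{file}},\mathit{bytes})$ & coNEXP-complete
\end{tabular}
\end{center}
Recall that $\coNPPP\subseteq\mathrm{PSPACE}$. So a second key brings the problem into polynomial space, and an ordinary binary table restores its full complexity.\qed
\end{example}

For fully-typed settings with finite datatypes and intervals, as defined in Section~\ref{sec:prelim}, we obtain:
\begin{itemize}
\item a coNEXP upper bound for consistency, which drops to coNP if either of the two additions is absent;
\item a decidable classification of all fixed source schemas, showing that the three complexities in Example~\ref{ex:main} are the only ones;
\item an unconditional limit on extensions of key-coveredness: for schema (b), no criterion in NP or in coNP characterizes consistency.
\end{itemize}

\noindent
\textbf{Related Work.} \textit{Relational to RDF Data Exchange.}
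The framework comes from~\cite{bls}, and our Proposition~\ref{prop:degree} is a routine extension of the characterization given there. The later paper~\cite{bsl} removes the fully-typed restriction. It reports coNP-completeness for deterministic shape schemas and $\Pi^p_2$-hardness for nondeterministic ones. It keeps untyped literals and the four multiplicities, and we do not use its results.

\smallskip\noindent
\textit{Dependency Propagation, Output Size.}
Key-coveredness is decided in~\cite{bls} by propagating functional dependencies through views~\cite{kp}. Fan et al.~\cite{fan} showed that finite domains make this propagation problem coNP-complete. That is the closest earlier result on datatypes, and it corresponds to the cardinality bound~1. Cao et al.~\cite{cao} ask whether the output of a query has \emph{some} constant bound under cardinality constraints, whereas our bound is given. The works~\cite{agm,glvv} bound the output of a conjunctive query in terms of the size of the database. In term coding~\cite{riis} one maximizes the number of outputs of a tuple of terms over an alphabet whose size varies. There too, a count of outputs is used to constrain unknown functions. None of these works classifies fixed schemas for the problem studied here.

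Our proofs use two familiar devices: Tseitin's encoding of circuits by local constraints, and the closure of equalities under injective constructors, as in~\cite{oppen}.

\medskip\noindent
\textbf{Organization.}
Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:degree} turns consistency into a counting question. Section~\ref{sec:skeleton} defines the property of source schemas on which the classification rests, and Section~\ref{sec:main} states the classification. Section~\ref{sec:concl} concludes. Full proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Relational Databases with Datatypes.}
A \emph{datatype} is either the infinite set $\Lit$ of all literals or an explicitly listed finite set of at least two literals. A \emph{source schema} $\Rsch$ is a nonempty finite set of tables of positive arity. Each column has a datatype, and each table has a set of functional dependencies (fds) with nonempty left-hand sides. A column is \emph{finite} if its datatype is finite, and \emph{unrestricted} otherwise. An unrestricted column may also hold values of the finite datatypes. A finite instance is \emph{valid} if it respects the datatypes and the fds.

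For a set $X$ of columns of a table, $X^+$ is the set of columns that $X$ determines under the fds, and $X$ is \emph{closed} if $X^+=X$. Intersections of closed sets are closed. A relation satisfies the fds iff, for any two of its tuples, the set of columns on which they agree is closed.

\subsubsection*{Shape Expression Schemas with Intervals.}
A \emph{ShEx schema} assigns to each of finitely many shapes $T$ a set $\delta(T)$ of constraints $p\dbl S^{[l,u]}$, at most one for each predicate $p$. Here $S$ is a shape or a datatype, $l\in\mathbb N$, $u\in\mathbb N\cup\{\infty\}$ and $l\le u$. If $S$ is a datatype we require $l\le|S|$. Numbers are written in binary.

Consider a finite RDF graph whose nodes carry sets of shapes and datatypes. It is \emph{correctly typed} if two conditions hold. First, a node that carries a datatype belongs to it. Second, a node that carries a shape $T$ is an IRI, and for each $p\dbl S^{[l,u]}\in\delta(T)$ it has between $l$ and $u$ outgoing $p$-edges, all leading to nodes that carry $S$.

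\subsubsection*{Data Exchange.}
An \emph{IRI constructor} is an injective function from tuples of literals to IRIs, and different constructors have disjoint ranges. (Injectivity is also used in the proof of Theorem~1 of~\cite{bls}.) A \emph{fully-typed setting} consists of a source schema, a ShEx schema and finitely many \emph{rules}
\[
\varphi\Rightarrow\Triple(f(\mathbf{x}),p,o)\land T(f(\mathbf{x}))\land S(o),
\]
where $\varphi$ is a conjunction of source atoms containing all variables of the rule, and $\delta(T)$ contains a constraint $p\dbl S^{[l,u]}$. If $S$ is a shape, the \emph{object} $o$ is a constructor term $g(\mathbf{z})$. If $S$ is a datatype, $o$ is a constant in $S$ or a variable that occurs in a column whose datatype is contained in $S$. Each constructor is used with only one shape. Constants may occur in atoms and as arguments of constructors, which amounts to allowing selections $x=c$ in $\varphi$.

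A \emph{match} of a rule in an instance $I$ is a valuation $h$ with $h(\varphi)\subseteq I$. A \emph{solution} for $I$ is a correctly typed graph that contains the right-hand side of every rule under every match. The setting is \emph{consistent} if every valid instance has a solution. We write $\Cons(\Rsch)$ for the problem of deciding consistency of fully-typed settings with the fixed source schema $\Rsch$.

\subsubsection*{Complexity.}
Reductions are polynomial-time many-one, and $\coNPPP$ consists of the complements of the languages in $\NPPP=\mathrm{NP}^{\#\mathrm P}$. We use four published results.
\begin{enumerate}
\item[(F1)] Deciding whether a graph has a cut with more than $u$ edges is NP-complete~\cite{gjs}.
\item[(F2)] Given a Boolean formula $\theta(s,y)$, deciding whether some assignment to $s$ makes $\theta$ true for more than half of the assignments to $y$ is $\NPPP$-complete~\cite{lgm}.
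\item[(F3)] Deciding 3-colourability of a graph on $\{0,1\}^n$ whose adjacency relation is given by a circuit is NEXP-complete~\cite{py}.
\item[(F4)] The strings of a given polynomial length that satisfy a predicate of the polynomial hierarchy can be counted in polynomial time with a $\#\mathrm P$ oracle~\cite{tw}.
\end{enumerate}

\section{Consistency as a Bound on Degrees}\label{sec:degree}

Fix a fully-typed setting, a constructor $f$ and a predicate $p$. For an instance $I$ and a tuple $\mathbf a$, count the distinct objects of the triples with subject $f(\mathbf a)$ and predicate $p$ that the rules produce from $I$. The \emph{degree} $\deg(f,p)$ is the supremum of this number over all valid $I$ and all $\mathbf a$.

\begin{proposition}\label{prop:degree}
A fully-typed setting is consistent iff $\deg(f,p)\le u$ whenever $f$ is used with the shape $T$ and $p\dbl S^{[l,u]}\in\delta(T)$.
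\end{proposition}

For $u=1$ this condition is key-coveredness. In general a violation is witnessed by $u+1$ matches. If there is no finite column, a rule that yields two objects for one subject yields arbitrarily many. These observations give the following bounds.

\begin{proposition}\label{prop:upper}
Consistency of fully-typed settings is in coNEXP, even if the source schema is part of the input. It is in coNP if the interval bounds are written in unary, and also if there is no finite column.
\end{proposition}

\section{Skeletons of Source Schemas}\label{sec:skeleton}

For a table $R$, let $B_R$ be the closure of its set of finite columns, and let $V_R$ be the set of its other columns. We omit the subscript when the table is clear. The \emph{skeleton} $K$ of an instance consists of the projections $K_R$ of its tables $R$ onto $B_R$. A \emph{skeleton of $\Rsch$} is the skeleton of some valid instance. In such a skeleton, $|K_R|$ is at most the product of the sizes of the datatypes of the finite columns of $R$. Hence every skeleton of $\Rsch$ is contained in a \emph{maximal} one. In a maximal skeleton no $K_R$ is empty; if $B_R=\emptyset$, then $K_R$ consists of the empty tuple.

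Fix a maximal skeleton $K$ and a table $R$. For $k,k'\in K_R$, let $E_{kk'}\subseteq B$ be the set of columns on which $k$ and $k'$ agree. Put
\[
\Lat_{kk'}=\{C\subseteq V\mid C\cup E_{kk'}\text{ is closed}\},\qquad
\Lat=\{C\subseteq V\mid C\cup B\text{ is closed}\}.
\]
Thus $\Lat_{kk}=\Lat$. The least member of $\Lat$ containing $C$ is $\cl(C)=(C\cup B)^+\cap V$. Three facts follow directly from the definitions.
\begin{enumerate}
\item[(L1)] An instance whose skeleton is contained in $K$ is valid iff, for any two tuples of a table, with $B$-parts $k$ and $k'$, the set of columns of $V$ on which they agree is in $\Lat_{kk'}$.
\item[(L2)] $\emptyset\in\Lat_{kk'}$.
\item[(L3)] If $C\in\Lat_{kk'}$ and $C'\in\Lat$, then $C\cap C'\in\Lat_{kk'}$.
\end{enumerate}

\begin{definition}[Flat skeleton]
A maximal skeleton is \emph{flat} if, for every table, $\Lat$ is closed under union and $\Lat_{kk'}\subseteq\Lat$ for all $k,k'$.
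\end{definition}

\begin{definition}[Free skeleton]
A maximal skeleton $K$ is \emph{free} if there are a table $W$, a column $A\in V_W$, a set $Y\subseteq V_W\setminus\{A\}$ and an equivalence relation $\sim$ on $K_W$ such that
\[
\Lat_{kk'}=\{C\subseteq V_W\mid A\in C\iff(k\sim k'\text{ and }Y\subseteq C)\}
\quad\text{for all }k,k'\in K_W,
\]
and $\Lat_{kk'}=2^{V_R}$ for every other table $R$ and all $k,k'\in K_R$.
\end{definition}

\begin{definition}[Tame schema]
A source schema is \emph{tame} if each of its maximal skeletons is flat or free.
\end{definition}

Over a flat skeleton, the dependencies into $V$ reduce to dependencies between single columns. Over a free skeleton, the only constraint is that $A$ is a surrogate identifier for the pair formed by the $\sim$-class and the $Y$-values of a tuple. Tameness is decidable: skeletons have bounded size, so up to renaming of literals there are finitely many, and they can be listed.

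\begin{example}\label{ex:skel}
In schemas (b)--(d) of Example~\ref{ex:main}, the table $\mathit{Version}$ has $B=\{\mathit{draft}\}$, $V=\{\mathit{doc},\mathit{file}\}$ and maximal skeleton $\{0,1\}$. It is not flat, since $\{\mathit{doc}\}\in\Lat_{01}\setminus\Lat$. In (b) we have $\Lat_{01}=2^V\ne\Lat$, which excludes freeness. In (c) we have $\Lat=\{\emptyset,V\}$ and $\Lat_{01}=\{\emptyset,\{\mathit{doc}\}\}$, so the skeleton is free, with $A=\mathit{file}$, $Y=\{\mathit{doc}\}$ and $\sim$ the identity. In (d) two tables have $\Lat\ne2^V$, which again excludes freeness.

The reason for tameness can depend on the skeleton. Take unrestricted columns $x,y$, Boolean columns $b_1,b_2,b_3$, and the fds $b_3\to b_1b_2$, $x\to b_1$, $xb_2\to y$ and $y\to xb_2$. A maximal skeleton has two tuples. If they differ on $b_1$, it is flat and not free. If they agree on $b_1$ and differ on $b_2$, it is free and not flat. Otherwise it is both.\qed
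\end{example}

\section{Complexity of Consistency}\label{sec:main}

\begin{theorem}\label{thm:main}
For every source schema $\Rsch$, the problem $\Cons(\Rsch)$ is
\begin{enumerate}
\item coNP-complete if $\Rsch$ has no finite column;
\item $\coNPPP$-complete if $\Rsch$ has a finite column and is tame;
\item coNEXP-complete if $\Rsch$ has a finite column and is not tame.
\end{enumerate}
The lower bounds hold for the non-recursive target schemas $T\to\{p\dbl T'^{[0,u]}\}$, $T'\to\emptyset$.
\end{theorem}

For a tame schema, we show that any counterexample to consistency can be replaced by one described by polynomial-size circuits. Its objects are then counted with an oracle (Appendix~\ref{app:tame}).

For the third case, take a skeleton that is neither flat nor free. Since it is not flat, a short rule can address exponentially many values. Since it is not free, the database can make an independent binary choice at each of these values. The degree then measures the largest independent set of an exponentially large graph (Appendix~\ref{app:lower}).

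With primary keys only, the classification can be read off the tables.

\begin{corollary}\label{cor:keys}
Suppose that $\Rsch$ has a finite column and that the fds of each table consist of one key. Then $\Cons(\Rsch)$ is coNEXP-complete if some table has a key of at least two columns, an unrestricted column in the key, and an unrestricted column outside the key. Otherwise it is $\coNPPP$-complete.
\end{corollary}

A failure of key-coveredness is witnessed by two matches, so key-coveredness is a coNP property. No such property can replace it in the extended framework.

\begin{corollary}\label{cor:limit}
If $\Rsch$ has a finite column and is not tame, then $\Cons(\Rsch)$ is neither in NP nor in coNP. This holds in particular for schema (b) of Example~\ref{ex:main}.
\end{corollary}

\section{Conclusion and Future Work}\label{sec:concl}

Finite datatypes and numeric cardinalities each keep the consistency of fully-typed settings in coNP. Together they give coNP-, $\coNPPP$- or coNEXP-completeness, according to a decidable property of the source schema.

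Our reductions use constants in rules and an unbounded number of rules. We do not know the classification for constant-free rules or for a single rule. We have also not treated foreign keys, or type systems with several disjoint infinite datatypes.

\appendix

\section{Proofs of Propositions~\ref{prop:degree} and~\ref{prop:upper}}

\subsection{Proof of Proposition~\ref{prop:degree}}

A solution contains all triples and types produced by the rules, so the condition is necessary.

Assume that the condition holds, and consider the typed graph produced from a valid instance. Constructors have disjoint ranges and one shape each, so every IRI node has exactly one shape. Its outgoing edges respect the types and upper bounds of that shape.

Let $L$ be the largest lower bound in the schema. For each shape, add $L$ fresh IRIs that carry it. Now take any old or new IRI, with shape $T$, and any $p\dbl S^{[l,u]}\in\delta(T)$ for which it has fewer than $l$ outgoing $p$-edges. Add $p$-edges until there are exactly $l$. They lead to the fresh IRIs of shape $S$ or, if $S$ is a datatype, to elements of $S$, which receive that type. The result is a solution.\qed

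\subsection{Proof of Proposition~\ref{prop:upper}}

We have $\deg(f,p)>u$ iff there are $u+1$ valuations of rules for $f$ and $p$, with equal subjects and distinct objects, whose bodies together form a valid instance. By injectivity, subjects and objects can be compared without evaluating the constructors. Literals that are neither constants of the rules nor members of finite datatypes can be given short names. So the valuations can be guessed and checked in time polynomial in $u$ and the size of the setting. This proves the first two claims.

Suppose that there is no finite column. If $u$ is smaller than the number of rules, the same procedure takes polynomial time. Otherwise $\deg(f,p)>u$ implies that one rule has two matches $h,h'$ in a valid instance, with equal subjects and different objects. Such a pair can be guessed in polynomial time, so it suffices to show that it implies $\deg(f,p)=\infty$.

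For $i\in\mathbb N$, let $h_i(x)=h(x)$ if $h(x)=h'(x)$. Otherwise let $h_i(x)$ be a fresh literal named $(i,h(x),h'(x))$. The valuations $h_i$ have equal subjects and pairwise distinct objects. Let $t,t'$ be atoms of the rule over the same table. The tuples $h_i(t)$ and $h_i(t')$ agree exactly where $h(t),h(t')$ agree and $h'(t),h'(t')$ agree. For $i\ne j$, the tuples $h_i(t)$ and $h_j(t')$ agree exactly where all four of $h(t),h'(t),h(t'),h'(t')$ agree. Both sets are intersections of closed sets. Hence any finitely many $h_i$ give a valid instance.\qed

\section{The Upper Bound for Tame Schemas}\label{app:tame}

Fix a tame schema. We show that deciding $\deg(f,p)>u$ is in $\NPPP$. All rules below are rules for $f$ and $p$.

\subsection{Certificates}

A \emph{certificate} consists of the following data, of polynomial total size.
\begin{itemize}
\item A set $\Delta$ of literals, containing the constants of the rules and all members of finite datatypes, and a tuple $\mathbf a$ over $\Delta$.
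\item A list of rules $\sigma$ with subject $f(\mathbf a)$. Each is obtained from a rule of the setting by substituting variables or elements of $\Delta$ for variables. We write $\varphi_\sigma$ for its body. Its variables are divided into \emph{small} and \emph{large} ones, and constants count as small.
\item A circuit recognizing a set $N$ of \emph{indices}. An index is a triple $\iota=(\sigma,\beta,i)$, where $\sigma$ is in the list, $\beta$ maps its small variables to $\Delta$, and $0\le i\le u$. The valuation $h_\iota$ extends $\beta$ by sending each large variable $x$ to the formal value $(\iota,x)$.
\item A circuit computing a binary relation $\equiv$ on the set consisting of $\Delta$ and the formal values with $\iota\in N$.
\end{itemize}
Put $J=\bigcup_{\iota=(\sigma,\beta,i)\in N}h_\iota(\varphi_\sigma)$. The certificate is \emph{accepted} if:
\begin{enumerate}
\item $\equiv$ is an equivalence relation that does not identify distinct elements of $\Delta$;
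\item $J/{\equiv}$ is valid, where the class of $c\in\Delta$ is read as $c$ and the other classes as distinct fresh literals;
\item the valuations $h_\iota$ with $\iota\in N$ give more than $u$ objects modulo $\equiv$.
\end{enumerate}
An accepted certificate proves $\deg(f,p)>u$. The first two conditions quantify universally over at most three values or indices, so they are in coNP. For the third, count the $\iota\in N$ such that no lexicographically smaller member of $N$ gives an equivalent object. This is a coNP predicate, so (F4) applies. Thus acceptance is in $\mathrm P^{\#\mathrm P}$. It remains to construct an accepted certificate when $\deg(f,p)>u$.

\subsection{Choosing the Rules and the Indices}

Let $I$ be a valid instance in which $f(\mathbf a)$ receives more than $u$ objects. Let $K$ be a maximal skeleton containing the skeleton of $I$, and put $\kappa=\max_R|K_R|$.

For each rule $\sigma$, let $M_\sigma$ be its set of matches in $I$ with subject $f(\mathbf a)$. Discard $\sigma$ if $M_\sigma$ is empty. Otherwise, replace each variable that is constant on $M_\sigma$ by its value, and identify variables that agree throughout $M_\sigma$. The subject is now $f(\mathbf a)$, and two terms that agree under all matches in $M_\sigma$ are identical.

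Declare a variable small if it takes at most $\kappa$ values on $M_\sigma$. Let $\Delta$ consist of the values of all small terms, the constants of the original rules, and the members of the finite datatypes. Its size is polynomial, and after renaming we may assume that its elements have short names. Every term in a column of $B$ is small.

Call a dependency $X\to A$ on a table \emph{protected} if
\begin{itemize}
\item $A\in B\cap X^+$, or
\item $X$ is a single column of $V$, $A\in V$, and the dependency holds in $I$.
\end{itemize}
All protected dependencies hold in $I$. Moreover:
\begin{quote}
$(*)$ If $X\to A$ is protected and an atom has small terms in all columns of $X$, then its term in column $A$ is small.
\end{quote}
For the first kind this holds because $A\in B$. For the second kind, the value of the term in $A$ is a function of the value of the term in $X$.

Let $N$ consist of the indices $\iota=(\sigma,\beta,i)$ such that
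\begin{enumerate}
\item[(a)] $h_\iota(\varphi_\sigma)$ satisfies the protected dependencies, and
\item[(b)] for every atom $t$ of $\varphi_\sigma$, some tuple of the same table in $I$ agrees with $h_\iota(t)$ on all columns where $t$ has a small term.
\end{enumerate}
Condition (b) depends only on the tuples of $I$ with all values outside $\Delta$ blanked out. The schema is fixed, so there are polynomially many such blanked tuples. Hence $N$ has a circuit of polynomial size.

\begin{lemma}\label{lem:protected}
$J$ satisfies the protected dependencies, and its skeleton is contained in $K$.
\end{lemma}
\begin{proof}
The claim about the skeleton follows from (b). Let two tuples of $J$ agree on $X$, where $X\to A$ is protected. If they come from the same index, apply (a). Otherwise they share no formal value, so both atoms have small terms on $X$, and by $(*)$ also on $A$. The two tuples of $I$ given by (b) agree on $X$, hence on $A$. So the two tuples of $J$ agree on $A$.\qed
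\end{proof}

Choose matches $m_i\in M_{\sigma_i}$, for $0\le i\le u$, with pairwise distinct objects. Let $\iota_i=(\sigma_i,\beta_i,i)$, where $\beta_i$ is the restriction of $m_i$ to the small variables.

\begin{lemma}
Each $\iota_i$ belongs to $N$.
\end{lemma}
\begin{proof}
Condition (b) is witnessed by $m_i$. For (a), let $X\to A$ be protected, and let two atoms agree on $X$ under $h_{\iota_i}$. Then they agree on $X$, and hence on $A$, under $m_i$. If both terms in column $A$ are small, we are done. Otherwise $X$ is a single column, and by $(*)$ one of the atoms has a large variable there. The other atom must have the same variable there. So the two terms in column $A$ agree under all matches in $M_{\sigma_i}$, and are identical.\qed
\end{proof}

Let $Z$ consist of $\Delta$ and the formal values $(\iota_i,x)$. Define $\ev$ on $Z$ by $\ev(c)=c$ for $c\in\Delta$ and $\ev(\iota_i,x)=m_i(x)$. This is well defined because the indices $\iota_i$ are distinct. We now need an equivalence relation $\equiv$ with a polynomial-size circuit, such that $J/{\equiv}$ is valid and
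\begin{equation}\label{eq:ev}
v\equiv v'\ \text{ implies }\ \ev(v)=\ev(v')\qquad\text{for all }v,v'\in Z.
\end{equation}
Property~\eqref{eq:ev} keeps the elements of $\Delta$ apart, and also the objects of $\iota_0,\dots,\iota_u$. So the certificate will be accepted.

\subsection{Choosing the Equivalence}

\paragraph{Flat case.}
Let $\equiv$ be equality. Only the validity of $J$ needs proof. By (L1) and flatness, any two tuples of a table in $I$ agree, within $V$, on a member of $\Lat$. So $A'\to A$ is protected whenever $A'\in V$ and $A\in\cl(\{A'\})$.

Let two tuples of $J$ agree exactly on $C\cup E$, where $C\subseteq V$ and $E\subseteq B$. By Lemma~\ref{lem:protected}, $C$ is the union of the sets $\cl(\{A'\})$ with $A'\in C$. Hence $C\in\Lat$, and $(C\cup E)^+\subseteq C\cup B$. The protected dependencies of the first kind give $(C\cup E)^+\cap B=E$. So $C\cup E$ is closed, and $J$ is valid.

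\paragraph{Free case.}
Let $W,A,Y,\sim$ witness freeness. By (L1), $A\to A'$ holds in $I$, and so is protected, for every $A'\in Y$.

Suppose that two $W$-tuples of $J$, with $B$-parts $k$ and $k'$, agree on $A$. By Lemma~\ref{lem:protected} they agree on $Y$, and $(\{A\}\cup E_{kk'})^+\cap B=E_{kk'}$. The latter shows that some member of $\Lat_{kk'}$ contains $A$, so $k\sim k'$. Therefore each value that occurs in column $A$ of $W$ in $J$ has a unique \emph{definition}. It consists of a $\sim$-class and a tuple of $Y$-values, which we call its \emph{children}. Other values have no definition.

Let $\equiv_0$ be equality. Put $v\equiv_{j+1}v'$ if $v=v'$, or if $v$ and $v'$ have definitions with the same class and componentwise $\equiv_j$-equivalent children. By induction these relations form an increasing chain of equivalence relations. Let $\equiv$ be their union. Two $W$-tuples of $J$ then have equivalent $A$-values iff their $B$-parts are $\sim$-equivalent and their $Y$-values are equivalent.

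We prove~\eqref{eq:ev}. By $(*)$, the children of an element of $\Delta$ lie in $\Delta$. The children of $(\iota,x)$ lie in $\Delta$ or are formal values with the same index $\iota$. So $Z$ is closed under taking children. Suppose that $v\in Z$ has class $s$ and children $\mathbf v$. Then $I$ has a $W$-tuple of class $s$ with $Y$-values $\ev(\mathbf v)$ and $A$-value $\ev(v)$. For $v\in\Delta$ this follows from (b), and for $v=(\iota_i,x)$ it holds because $m_i$ is a match. In $I$, the class and the $Y$-values determine the $A$-value. Induction on $j$ now gives~\eqref{eq:ev}.

In particular the quotient does not change the $B$-parts, which lie in $\Delta$. By (L1) and freeness, $J/{\equiv}$ is valid.

Finally, the definitions of the elements of $\Delta$ form a table of polynomial size, and the definition of $(\iota,x)$ can be read from $\iota$. Only polynomially many values are reachable from two given values by taking children. So $v\equiv v'$ is decided by a polynomial-time least fixed point computation, and $\equiv$ has a circuit of polynomial size.\qed

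\section{The Lower Bounds}\label{app:lower}

In this appendix every rule has subject constructor $f$ of shape $T$, predicate $p$, and an object constructor $g$ or $g'$ of shape $T'$. We give only bodies, subjects and objects. By Proposition~\ref{prop:degree}, the setting is inconsistent iff $\deg(f,p)>u$.

A \emph{query} is a conjunctive query with constants, in which equalities abbreviate substitutions. A column of an atom that we do not mention holds a new existential variable.

\subsection{Hardness for coNP}

Let $R$ be a table of a schema with no finite column, and take a graph on $\{1,\dots,n\}$. For each edge $e=\{i,j\}$, use two rules with body $\bigwedge_{r\le n}R(s_r,\dots,s_r)$, subject $f(s_1,\dots,s_n)$ and constant object $g(e)$. In the first put $s_i=0$ and $s_j=1$, and in the second put $s_i=1$ and $s_j=0$.

A subject receives $g(e)$ only if $e$ crosses the cut defined by $\{r\mid s_r=0\}$. The valid instance $\{R(0,\dots,0),R(1,\dots,1)\}$ realizes every cut. So the degree is the size of a maximum cut, and (F1) applies.\qed

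\subsection{Hardness for $\coNPPP$}\label{app:pp}

From now on, some table $R_0$ has a finite column, and $K$ is a maximal skeleton. Let $I_K$ contain, for each table $R$ and each $k\in K_R$, one tuple with $B$-part $k$ and fresh values on $V$. It is valid by (L1) and (L2). By maximality, every valid instance containing $I_K$ has skeleton $K$.

We have $|K_{R_0}|\ge2$, because a single tuple can always be joined by one that differs from it in every column. Two members of $K_{R_0}$ differ in some finite column $j$. Let $\Gamma$ be the set of values of $K_{R_0}$ in column $j$. Let $\Letter(b)$ be the conjunction of the ground atoms $I_K$ with an $R_0$-atom that has $b$ in column $j$. In every valid instance its answers lie in $\Gamma$, and in $I_K$ every element of $\Gamma$ is an answer. For a word $w$ of variables, $\Letter(w)$ applies $\Letter$ to each position.

A \emph{pattern} prescribes the letters at some positions of a word.

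\begin{lemma}\label{lem:patterns}
Fix an alphabet $\Gamma$ with $|\Gamma|\ge2$. From a circuit deciding a property $\theta$ of words in $\Gamma^n$, one can compute in polynomial time a number $m$ and a list of patterns with the following property. For $w\in\Gamma^n$, the number of $z\in\Gamma^m$ such that $wz$ fits no pattern is $1$ if $\theta(w)$ holds, and $0$ otherwise.
\end{lemma}
\begin{proof}
Let input gates test single letters, and let other gates have at most two inputs. Fix two letters as truth values, and give $z$ one position for each gate. List the patterns saying that such a position holds another letter, that a gate has the wrong value for its inputs, or that the output is false. Each involves at most three positions.\qed
\end{proof}

Let $\theta(s,y)$ be an instance of (F2), with $|y|=n\ge1$. Call two letters of $\Gamma$ by the names $0$ and $1$. Apply Lemma~\ref{lem:patterns} to the property ``$y\in\{0,1\}^n$ and $\theta(s,y)$ is false'', where any letter of $s$ other than $1$ is read as $0$. For each pattern, use the rule with body $\Letter(syz)$, subject $f(s)$ and object $g(y,z)$, with the letters of the pattern substituted.

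Only words $s$ over $\Gamma$ receive objects. In a valid instance, $f(s)$ receives at most
\[
|\Gamma|^{n+m}-|\{y\in\{0,1\}^n\mid\theta(s,y)\text{ is false}\}|
\]
objects, with equality in $I_K$. So the degree exceeds $u=|\Gamma|^{n+m}-2^{n-1}$ iff $\theta$ is a positive instance.\qed

\subsection{Hardness for coNEXP}

Let $K$ be a maximal skeleton that is neither flat nor free.

\subsubsection*{Addresses.}
Suppose that a query $\Next(x,b,x')$ has at most one answer $x'$ for given $x$ and $b$. For a constant $c$ and a word $w$, write $c\cdot w$ for the value reached from $c$ by following $\Next$ along $w$, if it exists. This value is defined by a query of size linear in $|w|$. Letters may now be tuples, in which case $b$ is a tuple of variables.

\begin{lemma}\label{lem:address}
There are a table $W$, a column $A\in V_W$ with $V_W\setminus\{A\}\notin\Lat$, a finite alphabet $\Gamma$, an equivalence relation $\approx$ on $\Gamma$ with at least two classes, constants $c_1,c_2$, and queries $\Letter$ and $\Next$ such that the following hold.
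\begin{enumerate}
\item In every valid instance, the answers of $\Letter$ lie in $\Gamma$, and $\Next(x,b,x')$ has at most one answer $x'$ for given $x$ and $b$.
\item For every $n\ge1$ there is a valid instance $I_n$ with skeleton $K$, in which all letters satisfy $\Letter$ and all \emph{leaves} $c_i\cdot w$, for $i\in\{1,2\}$ and $w\in\Gamma^n$, exist. We have $c_i\cdot w=c_j\cdot w'$ iff $i=j$ and $w\approx w'$ letter by letter. Leaves occur in $I_n$ only in column $A$ of $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take two complete trees of depth $n$ with roots $c_1,c_2$, in which each inner node has one child for each $\approx$-class. Their nodes are fresh literals. Flatness fails for some table $W$ in one of two ways.

\emph{Case 1: there are $P,Q\in\Lat$ with $P\cup Q\notin\Lat$.}
Choose $A\in\cl(P\cup Q)\setminus(P\cup Q)$ and $k\in K_W$. Take $\Gamma$ and $\Letter$ from Appendix~\ref{app:pp}, and let $\approx$ be equality. Let $\Next(x,b,x')$ be the $W$-atom with $k$ on $B$, a fixed fresh constant on $P\cap Q$, $x$ on $P\setminus Q$, $b$ on $Q\setminus P$, and $x'$ on $A$. Item~1 holds because $B\cup P\cup Q$ determines $A$.

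Let $I_n$ consist of $I_K$ and one instantiation of $\Next$ for each tree edge, with fresh values in the remaining columns. Within $V$, two edge tuples agree exactly on $P$ if they have the same parent, on $Q$ if they have the same letter, and on $P\cap Q$ otherwise. All three sets are in $\Lat$. Any other two tuples agree on no column of $V$. So $I_n$ is valid by (L1) and (L2).

\emph{Case 2: there is $P\in\Lat_{kk'}\setminus\Lat$.}
Then $k\ne k'$. Choose $A\in\cl(P)\setminus P$. Call a valid set of $W$-tuples a \emph{fan} if their $B$-parts are distinct members of $K_W$, they all agree on $P$, and they do not all agree on $A$. Since $P\in\Lat_{kk'}$, there is a fan with two tuples. Let $F$ be a fan of maximum size, with fresh values on $V$. Let $\Gamma$ be its set of $B$-parts, and call two letters equivalent if their tuples agree on $A$.

Let $\Letter(b)$ be the conjunction of the ground atoms $I_K\cup F$ with the $W$-atom that has $b$ on $B$ and the values of $F$ on $P$. In a valid instance, any answer lies in $K_W$, and an answer outside $\Gamma$ would give a larger fan. Let $\Next(x,b,x')$ be the $W$-atom with $b$ on $B$, $x$ on $P$ and $x'$ on $A$. Item~1 holds because $B\cup P$ determines $A$.

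Let $I_n$ consist of $I_K$, $F$, and one copy of $F$ for each inner tree node. In that copy, rename the values of each column of $V$ injectively. The values on $P$ become the node, the values on $A$ become its children, and all others become fresh. Each copy is valid, and tuples from different parts agree on no column of $V$. So $I_n$ is valid.

In both cases the claims about leaves hold by construction.\qed
\end{proof}

\subsubsection*{Switches.}
Fix the objects given by Lemma~\ref{lem:address}. A \emph{switch} is a triple of queries $\gamma_1(x_1,x_2,y)$, $\gamma_2(x_1,x_2,y)$ and $\eta(x_1,x_2)$ with two properties.
\begin{enumerate}
\item[(S1)] In every valid instance, and for all $x_1,x_2$, each $\gamma_i$ has at most one answer $y$. If $\eta$ holds, then $\gamma_1$ and $\gamma_2$ together have at most one answer.
\item[(S2)] For distinct fresh literals $x_1,x_2$ there are two valid instances with skeleton contained in $K$. In the \emph{on} instance, $\eta$ holds and $\gamma_1$ has an answer. In the \emph{off} instance, $\gamma_1$ and $\gamma_2$ have different answers. In both, the columns of $V$ hold only $x_1$, $x_2$ and values that can be chosen fresh, and neither $x_1$ nor $x_2$ occurs in column $A$ of $W$.
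\end{enumerate}
Call a condition \emph{realizable} if it holds in a valid instance that obeys the restrictions of (S2) on the skeleton and the values. Switches arise in two ways.
\begin{itemize}
\item \emph{By equality.} Suppose that $\gamma_1$ and $\gamma_2$ each have at most one answer in valid instances, and that equal answers and different answers are both realizable. Take $\eta=\exists y.\,\gamma_1\land\gamma_2$.
\item \emph{By exclusion.} Suppose that $\eta$ and $\eta'$ are each realizable, but never hold together in a valid instance. Take $\gamma_1=(y=x_1)$ and $\gamma_2=\eta'\land(y=x_2)$.
\end{itemize}

\begin{lemma}\label{lem:switch}
There is a switch.
\end{lemma}
\begin{proof}
Assume that there is none. We show that $K$ is free, a contradiction. Put $D_W=V_W\setminus\{A\}$, and $D_R=V_R$ for $R\ne W$. For $k\in K_R$, let $\tau_k$ be the $R$-atom with $k$ on $B$ and $x_1$ on all of $D_R$. It is realizable by a single tuple.

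\emph{Step 1: $A'\notin\cl(D_R\setminus\{A'\})$ for every table $R$ and every $A'\in D_R$.}
Otherwise, let $\gamma_1$ be the $R$-atom with some $k\in K_R$ on $B$, $x_1$ on $D_R\setminus\{A'\}$, and $y$ on $A'$. Let $\gamma_2$ be $y=x_1$. Each has at most one answer. A single tuple can hold either $x_1$ or a fresh value on $A'$, so we have a switch by equality.

\emph{Step 2: $\Lat_{kk'}=2^V$ for every table $R\ne W$.}
By Step~1, $\Lat$ contains every set $V\setminus\{A'\}$, so $\Lat=2^V$. If $V\notin\Lat_{kk'}$, then $\tau_k$ and $\tau_{k'}$ give a switch by exclusion. So $V\in\Lat_{kk'}$, and (L3) gives the claim.

The remaining steps concern $W$, and we write $D$ for $D_W$.

\emph{Step 3: for $C\subseteq D$, at most one of $C$ and $C\cup\{A\}$ is in $\Lat_{kk'}$.}
Let $\gamma_1$ be the atom with $k$ on $B$, $x_1$ on $D$, and $y$ on $A$. Let $\gamma_2$ have $k'$ on $B$, $x_1$ on $C$, $x_2$ on $D\setminus C$, and $y$ on $A$. Each has at most one answer, because $D\notin\Lat$ means that $B\cup D$ determines $A$. If both sets were in $\Lat_{kk'}$, the two tuples could have equal or different fresh values on $A$. This would be a switch by equality.

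\emph{Step 4: with $Y=\cl(\{A\})\setminus\{A\}$, we have $\Lat=\{C\subseteq V\mid A\in C\iff Y\subseteq C\}$.}
Since $Y\cup\{A\}\in\Lat$, Step~3 gives $Y\notin\Lat$, and so $\cl(Y)=Y\cup\{A\}$. Hence every member of $\Lat$ satisfies the equivalence. Conversely, let $C\subseteq D$. By Step~1, $\cl(C)$ contains no column of $D\setminus C$. So one of $C$ and $C\cup\{A\}$ is in $\Lat$. Exactly one of these two sets satisfies the equivalence, and therefore that one is in $\Lat$.

\emph{Step 5: the families $\Lat_{kk'}$.}
Put $k\sim k'$ if $V\in\Lat_{kk'}$. In that case (L3) gives $\Lat\subseteq\Lat_{kk'}$, and Steps~3 and~4 give $\Lat_{kk'}=\Lat$. If $k\not\sim k'$, then $D\in\Lat_{kk'}$, as otherwise $\tau_k$ and $\tau_{k'}$ give a switch by exclusion. Then (L3) and Step~4 give $2^D\subseteq\Lat_{kk'}$, and Step~3 gives $\Lat_{kk'}=2^D$.

\emph{Step 6: $\sim$ is an equivalence relation.}
It is reflexive and symmetric. Suppose that $k\sim k'\sim k''$ and $k\not\sim k''$. Then $\eta=\tau_k\land\tau_{k''}$ is realizable, with different values on $A$, and so is $\eta'=\tau_{k'}$. If both held in a valid instance, the three tuples would agree on $D$. By Step~5, the tuple for $k'$ would agree on $A$ with the other two, while those two must differ on $A$. So $\eta$ and $\eta'$ give a switch by exclusion.

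Steps 2, 4, 5 and 6 say that $K$ is free.\qed
\end{proof}

\subsubsection*{The Reduction.}
Write $\alpha(G)$ for the size of a largest independent set of a graph $G$. Deciding $\alpha(G)>r$ is NEXP-hard when $G$ is a graph on $\{0,1\}^n$ given by a circuit and $r$ is in binary. To derive this from (F3), take a graph $H$ with $q$ vertices. Form three copies of $H$, join the three copies of each vertex by a triangle, and add $q$ isolated vertices. The result has an independent set of size $2q$ iff $H$ is 3-colourable.

Let $G$ and $r$ be given. Choose two $\approx$-classes $\Gamma_0$ and $\Gamma_1$. A word $w\in\Gamma^{2n}$ \emph{codes} the vertex $v$ if, for each $i$, the factor $w_{2i-1}w_{2i}$ lies in $\Gamma_0\Gamma_1$ when $v_i=0$ and in $\Gamma_1\Gamma_0$ when $v_i=1$. Every vertex has $\omega=(|\Gamma_0||\Gamma_1|)^n$ codes. Let $G^*$ be the graph on $\Gamma^{2n}$ in which two words are adjacent iff they code adjacent vertices. Then
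\begin{equation}\label{eq:blow}
\alpha(G^*)=\omega\,\alpha(G)+|\Gamma|^{2n}-\omega\,2^n .
\end{equation}
This value is attained by all codes of a largest independent set of $G$, together with all words that code no vertex. That set is a union of $\approx$-classes of words.

Apply Lemma~\ref{lem:patterns} to the property ``$w$ and $w'$ are adjacent in $G^*$'' of words $ww'\in\Gamma^{4n}$, obtaining $m$ and a list of patterns. Take a switch from Lemma~\ref{lem:switch}. Use the following rules, all with the same constant subject.
\begin{enumerate}
\item[(R1)] For each pattern: body $\Letter(ww'z)$ and object $g(w,w',z)$, with the letters of the pattern substituted.
\item[(R2)] Body $\Letter(ww'z)\land\eta(c_1\cdot w,c_2\cdot w)$ and object $g(w,w',z)$. Also the same rule with $\eta(c_1\cdot w',c_2\cdot w')$.
\item[(R3)] For $i=1,2$: body $\Letter(w)\land\gamma_i(c_1\cdot w,c_2\cdot w,y)$ and object $g'(w,y)$.
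\end{enumerate}
The alphabet and the queries $\Letter$, $\Next$, $\gamma_i$, $\eta$ depend only on $\Rsch$, so the rules are computable in polynomial time. Put $M=|\Gamma|^{4n+m}+|\Gamma|^{2n}$. We claim that
\begin{equation}\label{eq:deg}
\deg(f,p)=M+\alpha(G^*).
\end{equation}

For the upper bound, take a valid instance. By Lemma~\ref{lem:address} and (S1), the rules (R3) give at most two objects for each $w\in\Gamma^{2n}$. Let $U$ be the set of words for which they give two, so that they give at most $|\Gamma|^{2n}+|U|$ objects in all. By (S1), $\eta(c_1\cdot w,c_2\cdot w)$ fails for $w\in U$. For each edge $\{w,w'\}$ of $G^*$ inside $U$, there is a $z$ such that $ww'z$ fits no pattern, and no rule produces $g(w,w',z)$. If $U$ spans $e(U)$ edges, there are therefore at most $M+|U|-e(U)$ objects. Deleting one endpoint of each such edge leaves an independent set, so $|U|-e(U)\le\alpha(G^*)$.

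For the lower bound, let $U$ be a largest independent set of $G^*$ that is a union of $\approx$-classes. Start from the instance $I_{2n}$ of Lemma~\ref{lem:address}. For each $\approx$-class of words $w$, add an instance from (S2) for the leaves $(c_1\cdot w,c_2\cdot w)$, with its other values on $V$ fresh. Use the off instance if $w\in U$ and the on instance otherwise.

Different classes have disjoint leaves. Leaves occur in $I_{2n}$ only in column $A$ of $W$, and they never occur in that column in the added instances. So tuples from different parts agree on no column of $V$, and the union is valid by (L1) and (L2).

In this instance, (R3) gives $|\Gamma|^{2n}+|U|$ objects. Every object $g(w,w',z)$ is produced as well. If $ww'z$ fits a pattern, then (R1) produces it. Otherwise $w$ and $w'$ are adjacent, one of them lies outside $U$, and (R2) produces it. This proves~\eqref{eq:deg}.

Put $u=M+\omega r+|\Gamma|^{2n}-\omega2^n$, which is computable in binary in polynomial time. By~\eqref{eq:blow} and~\eqref{eq:deg}, the setting is inconsistent iff $\alpha(G)>r$.

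Together with Proposition~\ref{prop:upper} and Appendix~\ref{app:tame}, the three reductions prove Theorem~\ref{thm:main}.\qed

\section{Proofs of Corollaries~\ref{cor:keys} and~\ref{cor:limit}}

\subsection{Proof of Corollary~\ref{cor:keys}}

In a table with key $X$, the closed sets are the set of all columns and the sets that do not contain $X$. If all columns of $X$ are finite, then $V=\emptyset$. Otherwise $B$ is the set of finite columns. In that case, if all columns outside $X$ are finite, then $\Lat=2^V$. If $X$ is a single unrestricted column, then $\Lat$ consists of $V$ and the subsets avoiding that column, and it contains every $\Lat_{kk'}$. Each of these three kinds of table satisfies the flatness condition for every skeleton. A schema with no other tables is therefore tame.

Any other table $W$ has an unrestricted column $A_1\in X$, a second column $A_2\in X$, and an unrestricted column outside $X$. So $X\cap V\notin\Lat$. If $A_2$ is unrestricted, then $X\cap V$ is the union of $\{A_1\}$ and $(X\cap V)\setminus\{A_1\}$, which are both in $\Lat$. If $A_2$ is finite, take a maximal skeleton containing tuples $k,k'$ that differ on $A_2$; then $X\cap V\in\Lat_{kk'}\setminus\Lat$. In both cases some maximal skeleton is not flat.

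Suppose that this skeleton is free. Since $\Lat\ne2^V$ for $W$, the distinguished table is $W$. Its distinguished column $A$ satisfies $V\setminus\{A\}\notin\Lat$, so $A\notin X$. Then $\{A\}\cup B$ misses $A_1$, so $\{A\}\in\Lat$. But $\emptyset\in\Lat$ too, and freeness allows only one of $\emptyset$ and $\{A\}$. Hence the schema is not tame. Theorem~\ref{thm:main} gives both claims.\qed

\subsection{Proof of Corollary~\ref{cor:limit}}

If a coNEXP-hard problem is in coNP, then $\mathrm{NEXP}\subseteq\mathrm{NP}$. If it is in NP, then $\mathrm{coNEXP}\subseteq\mathrm{NP}$, and so $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$. Both conclusions contradict the nondeterministic time hierarchy theorem.\qed

\end{document}
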